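# Rational Data Mining and the Market's Memory: Prices Are Most Informative at the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can more data make prices less informative when every investor is a Bayesian with the correct prior? It can. I study successive cohorts of investors who see $T$ periods of predictors, payoffs and prices. Prices pass one cohort's knowledge to the next, and additional predictors congest this channel. I derive the law of motion of the exact Bayesian equilibrium in high dimensions. For every data efficacy profile and every noise level, long-run price informativeness is uniquely maximized when the ratio of predictors to observations is one. Past that point it falls with infinite slope, and the loss can be nearly total, even without decreasing returns. Each investor nevertheless gains from every additional predictor, so free data are always over-mined.

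JEL Code: D83, G12, G14

Keywords: Data mining, Price informativeness, Cost of complexity, Learning from prices

## 1 Introduction

Investors can add predictors far faster than they can add years of history. *The Double-edged Sword of Data Mining* (2023, henceforth DES) argues that this imbalance can make prices less informative. Its investor fits $P_1$ predictors to $T$ observations, and later predictors are less useful than earlier ones. Informativeness eventually declines in the complexity $c=P_1/T$.

That argument leaves two questions open. First, the decline relies on a prior that treats all predictors alike. An investor who knew that later predictors are weaker could never be hurt by them. Second, the scale of mining that is best for the investor is also best for informativeness (DES, Proposition 4.2). Excess mining must therefore come from mistakes or agency frictions (DES, Remark 6). Can data mining damage prices when investors are fully rational, and would rational investors do the damage?

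I show that the answer to both questions is yes. I give investors the correct prior and add one item to their information: the prices in their training window. Those prices were set by earlier investors, who saw data that are no longer available. The price record is thus the market's memory.

This memory holds $T$ numbers. When $P_1\le T$, a cohort can recover its predecessor's forecasting rule from prices. Knowledge accumulates and the cost of complexity disappears. When $P_1>T$, the rule cannot be recovered. A cohort that trades on a weak new predictor improves its own forecast, but it blurs what its prices reveal about the strong predictors. Later cohorts bear that cost.

The main result, Theorem 1, shows that the trade-off always resolves in the same place. **Long-run price informativeness is uniquely maximized at $c=1$, whatever the strength of the predictors and the noise in payoffs.** This is the interpolation threshold, where the least squares forecast of DES is at its worst. Just beyond it, the loss is at least of order $\sqrt{c-1}$. When payoffs are very noisy, I obtain the loss in closed form. Since every investor gains from every predictor, the market does not stop at the optimum.

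The effect is large and does not need decreasing returns. Suppose that $2T$ equally useful predictors together explain 9% of payoff variance. Moving from half of them to all of them lowers long-run informativeness by 85%.

The main difficulty is that the equilibrium is not Gaussian. Each cohort must integrate over all the training sets that it did not see. Prices are also noiseless, so small departures from normality could in principle carry a great deal of information. I show that they do not, uniformly over time. The key step perturbs the predecessor's rule in directions that the price record cannot detect.

Theorem 1 concerns cohorts with non-overlapping windows. For the rolling windows of DES, Theorem 2 gives finite-sample bounds under which mining again destroys almost all informativeness. I do not locate the exact optimum in that case.

**Literature** This paper builds on DES and on work about learning with many predictors, including Martin and Nagel (2022), Kelly et al. (2024) and Chen et al. (2025). Their forecasters are trained on realized outcomes. I ask how much of their limit to learning survives when investors also read past prices. Nielsen (2022) obtains a wedge between the private and social value of data when investors use a biased prediction technology.

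Better information can also lower informativeness in rational models. Cheap information crowds out costly information in Dugast and Foucault (2018) and redirects attention in Banerjee et al. (2018). In Amador and Weill (2010), public information reduces the weight on private signals. My model has no information costs and no private signals within a cohort.

The externality is of the kind studied in social learning, as in Vives (1993), Liang and Mu (2020) and Dasaratha et al. (2023). Here it comes from the dimension of the forecasting rule. My lower bounds use the improvement principle of Banerjee and Fudenberg (2004): a Bayesian does at least as well as any rule that imitates her predecessors.

The closest technical work studies models trained on the output of earlier models. That refitting is lossless for $P_1\le T$, and acts as a random projection for $P_1>T$, appears in Dohmatob et al. (2024) and Wu et al. (2026). Garg et al. (2025) add fresh outcomes in each round. These papers analyze prescribed ridge or least squares rules. I analyze exact posterior means, so the loss cannot be attributed to a poor estimator, and I find the optimal number of predictors.

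Section 2 presents the model and two benchmarks. Section 3 contains the main results, Section 4 treats rolling windows, and Section 5 concludes. The appendices contain all proofs.

## 2 An Asset Pricing Model with a Price Record

### 2.1 Environment

At each date $t\ge0$ a one-period asset trades at price $p_t$ and then pays
$$f_{t+1}=\bar\beta'\bar X_t+\epsilon_{t+1}.$$
There are $P=\lfloor\bar cT\rfloor$ potential predictors, where $\bar c>1$. Investors are price takers with mean-variance demand, as in DES. The interest rate and the net supply are zero, so the price equals the investors' expectation of the payoff.

**Assumption 1.** The variables $\bar X_t\sim N(0,I_P)$, $\epsilon_{t+1}\sim N(0,\sigma^2)$ and $\bar\beta_i\sim N(0,\lambda(i/T)/T)$ are all independent. The noise level satisfies $\sigma>0$. The *efficacy profile* $\lambda:(0,\bar c]\to(0,\infty)$ is a nonincreasing, left-continuous step function with finitely many steps.

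This is the decreasing-predictability formulation in Appendix A.1 of DES. Each step of $\lambda$ is one data set. Define
$$B(c)=\int_0^c\lambda(x)\,dx,\qquad V=\sigma^2+B(\bar c).$$
In the notation of DES, $B(c)=b_*\kappa(c)$, where $\kappa$ is data efficacy. The payoff variance $V_T=Var(f_{t+1})$ converges to $V$. A constant $\lambda$ is allowed and means constant returns.

### 2.2 Data Mining and the Cohorts' Learning Problem

The market mines the first $P_1=\lfloor cT\rfloor$ predictors. Write $X_t$ and $\beta$ for the mined predictors and their coefficients. The unmined predictors act as noise, so
$$f_{t+1}=\beta'X_t+\nu u_{t+1},\qquad \nu^2=\sigma^2+\sum_{i>P_1}\bar\beta_i^2 .$$
The $u_{t+1}$ are i.i.d. standard normal and independent of $\beta$, $\nu$ and the $X_t$. As $T\to\infty$, $\nu^2$ converges in probability to $\sigma_c^2\equiv V-B(c)$.

Cohort $n=0,1,\dots$ trains once and then trades at dates $nT\le t<(n+1)T$. It leaves a record $D_n=(X,p,f)$. Here $X$ is the $T\times P_1$ matrix of predictors from those dates, and $p$ and $f$ are the vectors of prices and payoffs. Equivalently, each cohort lives for one period and trades a cross-section of $T$ assets.

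**Assumption 2.** Cohort $n+1$ observes $D_n$ and the current predictors. It knows the true prior and how earlier cohorts behave, and it applies Bayes' rule.

The equilibrium is unique and is given by
$$b_0=0,\qquad b_{n+1}=E[\beta\mid D_n],\qquad p_t=X_t'b_n\quad\text{for } nT\le t<(n+1)T. \tag{1}$$

### 2.3 Price Informativeness

Following DES, forecasting price efficiency is the variance of the fitted value in a regression of the payoff on the price. Prices are conditional expectations, so for cohort $n$
$$FPE_n=\frac{Cov(f_{t+1},p_t)^2}{Var(p_t)}=E|b_n|^2=E|\beta|^2-E|\beta-b_n|^2 .$$
Let $\underline{FPE}(c)$ and $\overline{FPE}(c)$ be its lower and upper limits as $n,T\to\infty$. I place no restriction on the relative speed of $n$ and $T$. In particular, the results cover the infinite-horizon behavior of a market with a fixed, large $T$.

### 2.4 Two Benchmarks

**Lemma 1 (No price record).** *If prices are removed from the record, then $FPE_n$ is nondecreasing in $P_1$.*

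Correcting the prior in DES therefore removes the harm from data mining. Any harm in my model must work through prices.

**Lemma 2 (Few predictors).** *If $P_1\le T$, then for all $n\ge1$*
$$0\le E|\beta|^2-FPE_n\le\frac{(P_1+1)V_T}{nT}.$$

The market learns at the rate of an investor with $nT$ observations, although nobody has more than $T$.

## 3 Equilibrium Pricing with Rational Data Mining

### 3.1 Complexity and Forgetting

Let $c>1$. The steps of $\lambda$ on $(0,c]$ have lengths $c_1,\dots,c_J>0$ and heights $\lambda_1>\dots>\lambda_J$. They divide the mined predictors into blocks of sizes $N_j$, with $N_j/T\to c_j$. For a vector in $\mathbb R^{P_1}$, a subscript $j$ denotes its $j$-th block.

I measure what cohort $n$ knows about block $j$ by $q_{n,j}=|b_{n,j}|^2/c_j$. Given $q$ with $0<q_j\le\lambda_j$, let $r_j=\lambda_j-q_j$ be what remains unknown. Define $z,y>0$ as the unique solutions of
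$$\sum_jc_j\frac{q_j}{q_j+z}=1,\qquad \frac{\sigma_c^2}{y}+\sum_jc_j\frac{r_j}{r_j+y}=1, \tag{2}$$
and set
$$\Phi_j(q)=\underbrace{\frac{q_j^2}{q_j+z}}_{\text{inherited through prices}}+\underbrace{\frac{r_j^2}{r_j+y}}_{\text{learned from payoffs}}. \tag{3}$$
Define $\Phi(0)$ by dropping the first term. Finally, let
$$\underline q=\frac{\lambda(\bar c)^2}{\lambda(\bar c)+V},\qquad\mathcal K=\prod_j[\underline q,\lambda_j],$$
and let $\pi(q)$ be the point of $\mathcal K$ nearest to $q$.

**Proposition 3.1 (Law of motion).** *Let $c>1$. In the equilibrium (1), as $T\to\infty$, $q_1\to\Phi(0)$ in probability and*
$$\sup_{n\ge1}E\Big[\,|q_n-\pi(q_n)|+|q_{n+1}-\Phi(\pi(q_n))|\,\Big]\to0 .$$

The first equation in (2) is a capacity constraint. A fraction $q_j/(q_j+z)$ of the knowledge about block $j$ survives. These fractions, weighted by block size, must sum to one. More knowledge about any block raises $z$ and erodes knowledge about all the others. The total amount forgotten by each cohort is $\sum_jc_jq_jz/(q_j+z)=z$.

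### 3.2 Optimal Data Mining and the Private Value of Data

**Theorem 1 (The optimal complexity is one).** *The following hold for every efficacy profile and every $\sigma>0$.*

1. *If $c\le1$, then $\underline{FPE}(c)=\overline{FPE}(c)=B(c)$.*

2. *If $c>1$, then $\overline{FPE}(c)<B(1)$. Moreover, for a constant $C>0$ that does not depend on $c$,*
$$\overline{FPE}(c)\le B(c)-C\sqrt{c-1}.$$

3. *Fix $c>1$ and let $\theta>0$ be the unique solution of $\int_0^c\min\{1,\lambda(x)^2/\theta^2\}\,dx=1$. As $\sigma\to\infty$, both $\underline{FPE}(c)$ and $\overline{FPE}(c)$ converge to*
$$\int_0^c(\lambda(x)-\theta)^+dx. \tag{4}$$

Parts 1 and 2 make $c=1$ the unique maximizer. Since $B(c)-B(1)\le\lambda_1(c-1)$, informativeness has slope $-\infty$ immediately to the right of the optimum.

Part 3 describes markets with a low signal-to-noise ratio. Predictors weaker than $\theta$ contribute nothing in the limit, yet their presence costs every stronger predictor an amount $\theta$. The threshold $\theta$ rises with $c$. The limit (4) is zero exactly when $\int_0^c\lambda^2\ge\lambda_1^2$.

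For illustration, the figures in DES use $\kappa(c)=c/(1+c)$, that is, $\lambda(x)=b_*/(1+x)^2$. Evaluating (4) at this profile with unlimited mining gives $\theta=4b_*/9$ and informativeness $b_*/9$. Stopping at $c=1$ gives $b_*/2$.

With constant returns there is a formula at every noise level.

**Corollary 1 (Constant returns).** *Let $\lambda$ be constant, $c>1$ and $B=c\lambda$. Then $\underline{FPE}(c)=\overline{FPE}(c)$ is the smaller root $F$ of*
$$(c-1)\sigma_c^2F=(B-cF)\big(B-(2-1/c)F\big).$$

The example in the introduction has $\lambda=1$, $\bar c=2$ and $\sigma^2=20$. Informativeness is $1$ at $c=1$ and about $0.15$ at $c=2$.

Private incentives point the other way.

**Proposition 3.2 (Every predictor is privately valuable).** *Let $t\ge T$, let $i>P_1$, and put $v_i=\lambda(i/T)/T$. Suppose that one price-taking investor also observes predictor $i$, both at date $t$ and over her training window. Her expected payoff $\mu_t$ satisfies*
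$$E(\mu_t-p_t)^2\ge\frac{Tv_i^2}{V_T+(T+1)v_i}>0 .$$

Her mean-variance surplus is proportional to $(\mu_t-p_t)^2$ divided by her conditional variance. Without the extra predictor it is zero. When data are free, the only common scale of mining from which nobody wants to deviate is therefore $P_1=P$. By Theorem 1, that scale is always excessive for price informativeness.

**Remark 1 (Noisy prices).** The reversal does not require an exact price record. Suppose that prices are recorded with independent $N(0,\zeta^2)$ errors. For $c>1$, informativeness stays below $B(1)$ by a margin that does not depend on $\zeta$. For $c<1$, it is $B(c)-O(\zeta)$. Any $c>1$ is thus dominated by some $c<1$ when $\zeta$ is small.

## 4 Rolling Windows

I now adopt the timing of DES. A new investor arrives at every date and sees $X_t$ together with
$$H_t=\{(X_s,p_s,f_{s+1}):\max(0,t-T)\le s<t\}.$$
She sets $p_t=X_t'b_t$ with $b_t=E[\beta\mid H_t]$, and $FPE_t=E|b_t|^2$.

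**Theorem 2 (Rolling windows).** *The following hold for every finite $T$.*

1. *For every profile and every $P_1$, with $B_1=E|\beta|^2$,*
$$\liminf_{t\to\infty}FPE_t\ge B_1-\sqrt{B_1V_T}\,\exp\Big(-\frac{T}{2(P_1+2)}\Big).$$

2. *If $\lambda$ is constant and $P_1\ge T+2$, then at every date*
$$FPE_t\le\frac{\lambda^2(P_1+2)}{\gamma\,\sigma^2\,T},\qquad\gamma=\frac{(P_1-T)(P_1-T-1)}{P_1(P_1-1)} .$$

Take constant returns and large $T$. As $\sigma$ grows, any fixed $c>1$ gives informativeness of order at most $\sigma^{-2}$. Mining only $c=1/(4\log\sigma)$ gives informativeness of order $1/\log\sigma$. The additional data thus destroy all but a vanishing fraction of it.

For example, let $\lambda=1$, $\bar c=5$ and $\sigma^2=1000$, so that the predictors explain 0.5% of payoff variance. Using all of them gives informativeness below $0.008$. Using one in 75 gives more than $0.06$.

## 5 Conclusion

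Data mining can harm price efficiency even when investors know the true prior and use their data optimally. With short training histories, prices both forecast payoffs and store what earlier investors learned. Investors are rewarded only for the first task, so they mine past the storage capacity of the price record. With non-overlapping windows, the best scale is one predictor per observation. The exact optimum with rolling windows, and the effect of correlated predictors, remain open.

## A Proofs

Limits of random quantities are in probability unless stated otherwise. Lemmas 3–5 are in Appendix B.

**Proof of Lemma 1.** The price is the conditional expectation of $f_{t+1}$ given an information set that grows with $P_1$. Its variance therefore cannot fall. □

**Proof of Lemma 2.** Almost surely $X$ has full column rank, so $p=Xb_n$ reveals $b_n$. Let $e=\beta-b_n$ and $m_n=E|e|^2$. The estimator $b_n+\omega X'(f-p)/T$ has error
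$$(1-\omega)e-\omega(X'X/T-I)e-\omega\nu X'u/T .$$
These three terms are orthogonal, because $(X,u)$ is independent of $(e,\nu)$. The posterior mean does at least as well, so
$$m_{n+1}\le(1-\omega)^2m_n+\omega^2\,\frac{(P_1+1)m_n+P_1E\nu^2}{T}\le(1-\omega)^2m_n+\omega^2A,$$
where $A=(P_1+1)V_T/T$. Taking $\omega=m_n/(m_n+A)$ gives $1/m_{n+1}\ge1/m_n+1/A$. Hence $m_n\le A/n$. □

**Proof of Proposition 3.1.** Since $E|b_n|^4\le E|\beta|^4$ is bounded, it suffices to prove convergence in probability along an arbitrary sequence $n=n_T$.

*Step 1: Symmetry.* Let $O$ be orthogonal and block diagonal. Suppose that $(O\beta,Ob_n,\nu)$ has the law of $(\beta,b_n,\nu)$, as it does for $n=0$. Then $(O\beta,\nu,XO',p,f)$ has the law of $(\beta,\nu,X,p,f)$. The posterior mean is therefore equivariant, and the invariance passes to $n+1$.

*Step 2: Knowledge is bounded below.* Let $s_j=X_j'f/T$, where $X_j$ holds the columns of block $j$. The law of $(\beta,s_j)$ does not depend on $n$. We have $\beta_j's_j\to c_j\lambda_j$ in $L^1$, and $|s_j|^2\to c_j(\lambda_j+V)$ by (10) below. Hence
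$$b_{n+1,j}'s_j=E[\beta_j's_j\mid D_n]\to c_j\lambda_j.$$
By Cauchy–Schwarz, $q_{n+1,j}\ge\lambda_j^2/(\lambda_j+V)-o_P(1)\ge\underline q-o_P(1)$.

*Step 3: The posterior mean.* Let $n\ge1$, and let $g_n$ be the configuration of $(b_n,\beta)$, defined before Lemma 5. By Step 2, for large $T$ it lies in a compact subset of $\mathcal G$ with probability arbitrarily close to one. Conditional on $(g_n,\nu)$, the law of $(b_n,\beta)$ is invariant by Step 1. Lemma 5 holds along every convergent sequence of configurations, and hence uniformly on compact sets. Its parts (a) and (b) give
$$w(D_n)'(\beta-\check\beta(D_n))\to0\quad\text{for all Borel maps } w \text{ with } |w|\le1. \tag{5}$$
For $n=0$, (5) holds with the estimator in the last sentence of Lemma 5.

Taking $w=\check\beta/|\check\beta|$ shows that $|\check\beta|\le|\beta|+o_P(1)$. I may therefore set $\check\beta$ to zero whenever its norm exceeds $\sqrt{B(c)}+1$, and then (5) holds in $L^1$. Now let $w$ be the unit vector along $b_{n+1}-\check\beta$. Then
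$$E|b_{n+1}-\check\beta|=E[w'(\beta-\check\beta)]\to0. \tag{6}$$

*Step 4: The recursion.* Apply (5) and (6) to the preceding cohort, with $w$ the unit vector along $b_{n,j}$. This gives $b_{n,j}'(\beta_j-b_{n,j})\to0$ for $n\ge1$. The configuration $g_n$ therefore satisfies $\alpha_j\to1$ and $q_j+r_j\to\lambda_j$. Together with Step 2, this gives $q_n-\pi(q_n)\to0$.

Finally, (6), parts (b) and (c) of Lemma 5, and the continuity of $\Phi$ on $\mathcal K$ give $q_{n+1}-\Phi(\pi(q_n))\to0$. The case $n=0$ gives $q_1\to\Phi(0)$. □

**Proof of Theorem 1.** Part 1 follows from Lemma 2. Let $c>1$ from now on.

*Step 1: Reduction to orbits.* An *orbit* is a sequence in $\mathcal K$, indexed by $\mathbb Z$, in which each term is the image of the previous one under $\Phi$. Let $n,T\to\infty$ in any manner. By compactness and Proposition 3.1, the process $(\pi(q_{n+k}))_k$ has a subsequence that converges in law to a random orbit. Along that subsequence, $FPE_n$ converges to the expectation of $F=\sum_jc_jq_j$ at time zero. It suffices to prove the claims for $F$, uniformly over orbits.

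A superscript $+$ will denote the next term of an orbit. Put $a_j=q_j/(q_j+z)$ and $d_j=r_j/(r_j+y)$. Then
$$q_j^+=a_jq_j+d_jr_j,\qquad r_j^+=za_j+yd_j,\qquad\sum_jc_ja_j=1,\qquad\sum_jc_jd_j=1-\frac{\sigma_c^2}{y}. \tag{7}$$
From $1\ge c\,\underline q/(\underline q+z)$ and $y=\sigma_c^2+\sum_jc_jr_j(1-d_j)$ we obtain
$$z\ge h\equiv(c-1)\underline q,\qquad\sigma^2\le y\le V. \tag{8}$$

*Step 2: On every orbit, both $q_j$ and $r_j$ are nonincreasing in $j$.* Freeze the orbit's sequence of values $(z,y)$. Coordinate $j$ then evolves by the maps
$$q\mapsto\frac{q^2}{q+z}+\frac{(\lambda_j-q)^2}{\lambda_j-q+y}$$
of $[0,\lambda_j]$ into itself. The derivative is $\big(\frac{y}{\lambda_j-q+y}\big)^2-\big(\frac{z}{q+z}\big)^2$. By (8), both squares lie in $[\delta,1]$ for some fixed $\delta>0$, so these maps are uniform contractions.

The orbit is therefore the limit, as $m\to\infty$, of the paths that start from $q=0$ at time $-m$ and follow the frozen maps. Those paths start with both vectors nonincreasing. They stay that way, because for fixed $(z,y)$ both $q_j^+$ and $r_j^+$ are nondecreasing functions of $(q_j,r_j)$.

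*Step 3: The strict bound.* For a nonincreasing, nonnegative vector $v$, define
$$\Gamma(v)=\max\Big\{\sum_jc_j\omega_jv_j:0\le\omega_j\le1,\ \sum_jc_j\omega_j\le1\Big\}.$$
The maximum is attained by filling the first blocks, so the same weights are optimal for all such $v$. Step 2 then gives $\Gamma(q)+\Gamma(r)=B(1)$.

The weights $a$ are feasible. The weights $d$ leave capacity $\sigma_c^2/y\ge\sigma^2/V$ unused. Because $c>1$, this capacity can be filled, at a gain of at least $r_J$ per unit. By (7),
$$F^+\le\Gamma(q)+\Gamma(r)-r_J\sigma^2/V=B(1)-r_J\sigma^2/V .$$
One of $q_J$ and $r_J$ is at least $\lambda_J/2$. So (7) and (8) give $r_J^+\ge\frac12\min\{\lambda_J/2,h,\sigma^2\}$. This bound holds at every date of the orbit, which proves $\overline{FPE}(c)<B(1)$.

*Step 4: The square root.* Let $R=\sum_jc_jr_j=B(c)-F$ and $A=c_1\sigma^2$. Since $r_j\le r_1\le R/c_1$,
$$R^+=z+\sum_jc_j\frac{r_jy}{r_j+y}\ge h+\frac{RA}{R+A}.$$
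The right side is continuous and increasing in $R$. The infimum $R_*$ over the orbit therefore satisfies $R_*^2/(R_*+A)\ge h$, so
$$R_*\ge\sigma\sqrt{c_1\underline q\,(c-1)}.$$
For $c>1$, $c_1$ is bounded below independently of $c$. This completes part 2.

*Step 5: Forgetting is of order $\varepsilon=\sigma^{-2}$.* Let $\sigma\to\infty$. By (7) and (8),
$$q_j^+-q_j=d_jr_j-za_j,\qquad d_jr_j=\varepsilon r_j^2+O(\varepsilon^2),\qquad d_jr_j\le\varepsilon\lambda_1^2. \tag{9}$$
Let $k$ be the first index with $c_1+\dots+c_k\ge1$. I claim that there is an $L$ such that, on all orbits and for all small $\varepsilon$, $q_k\ge L\varepsilon$ implies $za_k\ge2\lambda_1^2\varepsilon$.

Otherwise there is a sequence with $\varepsilon\to0$, $q_k/\varepsilon\to\infty$ and $za_k=O(\varepsilon)$. Since $za_k\ge\frac12\min\{z,q_k\}$, we get $z=O(\varepsilon)$. By Step 2, $a_j\to1$ for all $j\le k$. Also $a_J$ stays away from zero, because $\underline q$ is of order $\varepsilon$. Then $\liminf\sum_jc_ja_j>1$, whether $k<J$ or $k=J$. This contradicts (7).

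So $q_k$ falls by at least $\lambda_1^2\varepsilon$ whenever it is at least $L\varepsilon$, and it never rises by more than $\lambda_1^2\varepsilon$. An orbit is bounded and has an infinite past. Hence $q_k\le(L+\lambda_1^2)\varepsilon$ at all dates. The inequality $1\le\sum_{j<k}c_j+cq_k/z$ now gives $z=O(\varepsilon)$.

*Step 6: The limit.* Take any sequence of orbits with $\varepsilon\to0$. Let one step last $\varepsilon$ units of time, and interpolate $q$ linearly. By Step 5 the paths are uniformly Lipschitz. Along a subsequence they converge locally uniformly on $\mathbb R$. Along a further subsequence, the bounded step functions $za_j/\varepsilon$ and $z/\varepsilon$ converge weak-$*$ to limits $\varphi_j$ and $\varphi$. By (9), almost everywhere,
$$\dot q_j=(\lambda_j-q_j)^2-\varphi_j,\qquad0\le\varphi_j\le\varphi=\sum_ic_i\varphi_i .$$
Where $q_j>0$ we have $a_j\to1$, so $\varphi_j=\varphi$. Almost everywhere on $\{q_j=0\}$ we have $\dot q_j=0$, so $\varphi_j=\lambda_j^2$.

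Since $q_k\equiv0$, we have $\varphi\ge\lambda_k^2>0$. Since $\varphi_j\ge\min\{\varphi,\lambda_j^2\}$, we have $\sum_jc_j\min\{1,\lambda_j^2/\varphi\}\le1$. Hence $\varphi\ge\theta^2$.

It follows that $q_j\le(\lambda_j-\theta)^+$ at all times. Otherwise $q_j$ would grow at least linearly backward in time, contradicting $q_j\le\lambda_j$. In particular $q_j\equiv0$ when $\lambda_j\le\theta$. Thus
$$\varphi\le\sum_{\lambda_j\le\theta}c_j\lambda_j^2+\varphi\sum_{\lambda_j>\theta}c_j .$$
By definition, $\theta^2$ satisfies this relation with equality. The first sum is positive because $c>1$, so $\sum_{\lambda_j>\theta}c_j<1$. Therefore $\varphi=\theta^2$.

If $\lambda_j>\theta$, then $\{q_j=0\}$ is null, since $\varphi_j\le\theta^2<\lambda_j^2$. So $r_j\ge\theta$ is a bounded solution of $\dot r_j=\theta^2-r_j^2$ on all of $\mathbb R$. This forces $r_j\equiv\theta$. Every subsequential limit thus has $q_j\equiv(\lambda_j-\theta)^+$, which proves part 3. □

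**Proof of Corollary 1.** Here $J=1$, $z=(c-1)q$ and $\Phi(q)=q/c+\ell(\lambda-q)$, with $\ell(r)=r^2/(r+y)$. By (2), $y$ increases with $r$. So do $\ell(r)=r(1-\sigma_c^2/y)/c$ and $r-\ell(r)=(y-\sigma_c^2)/c$. The slope of $\ell$ therefore lies in $[0,1]$, and $\Phi$ is a contraction. Its only orbit is its fixed point.

At the fixed point, $c\ell=(1-1/c)F$ and $cr=B-F$. Substituting these and $y=\sigma_c^2+c(r-\ell)$ into $\ell y=r(r-\ell)$ gives the stated equation. Its two roots lie on either side of $B/c$, and $F<B/c$ by Theorem 1. □

**Proof of Proposition 3.2.** Let $\hat\beta_i$ be her posterior mean of $\bar\beta_i$. Current predictors are independent of each other and of the past, so $E(\mu_t-p_t)^2\ge E\hat\beta_i^2$. She observes $S=\sum_s\bar X_{i,s}f_{s+1}$, where the sum is over her window. Direct calculation gives $E[\bar\beta_iS]=Tv_i$ and $ES^2=T(V_T+(T+1)v_i)$. The claim follows from $E\hat\beta_i^2\ge E[\bar\beta_iS]^2/ES^2$. □

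**Proof of Remark 1.** For $c>1$, add the same recording errors to both economies in Lemma 5. Its proof is unchanged, except that Lemma 3 is applied to prices with $s=\zeta^2$. The first equation in (2) gains the term $\zeta^2/z$, so $\sum_jc_ja_j\le1$. Steps 1–3 in the proof of Theorem 1 use only this inequality.

For $c<1$, let $p$ denote recorded prices and use the estimator $(X'X)^{-1}X'p+\omega X'(f-p)/T$ in the proof of Lemma 2. The recording errors add at most $\zeta^2P_1/(T-P_1-1)$ to the bound on $m_{n+1}$. In the limit, $m^2/(m+cV)\le\zeta^2c/(1-c)$, so $m=O(\zeta)$. □

**Proof of Theorem 2.** *Part 1.* I use an iteration of Kaczmarz type (see Strohmer and Vershynin, 2009). Let $\eta=1/(P_1+2)$. Start from $\hat b_{t-T}=0$ and pass through the window with
$$\hat b_{s+1}=\hat b_s+\eta X_s\big((1-\omega)p_s+\omega f_{s+1}-X_s'\hat b_s\big).$$
Then $\hat b_t$ is a function of $H_t$. Put $\Delta_s=\beta-\hat b_s$ and $e_s=(1-\omega)(\beta-b_s)$, so that
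$$\Delta_{s+1}=\Delta_s-\eta X_sX_s'(\Delta_s-e_s)-\eta\omega\nu u_{s+1}X_s .$$
The pair $(X_s,u_{s+1})$ is independent of $(\Delta_s,e_s,\nu)$, and $E|X_sX_s'v|^2=|v|^2/\eta$ for fixed $v$. Expanding the square gives
$$E|\Delta_{s+1}|^2=(1-\eta)E|\Delta_s|^2+\eta E|e_s|^2+\eta^2\omega^2P_1E\nu^2 .$$
Let $m=\limsup_tE|\beta-b_t|^2\le B_1$. The posterior mean $b_t$ does at least as well as $\hat b_t$, so
$$m\le e^{-\eta T}B_1+(1-\omega)^2m+\omega^2E\nu^2 .$$
Choosing $\omega=m/(m+E\nu^2)$ gives $m^2\le e^{-\eta T}B_1(m+E\nu^2)\le e^{-\eta T}B_1V_T$.

*Part 2.* Condition on $\rho=|\beta|$ and $\nu$, so that $\beta$ is uniform on a sphere. Let $I_t$ be the mutual information between $\beta$ and $H_t=(X,p,f)$. Each payoff has variance $\rho^2+\nu^2$ and contains independent Gaussian noise of variance $\nu^2$. Given $X$ and any earlier data, $T$ payoffs therefore carry at most
$$\tfrac T2\log(1+\rho^2/\nu^2)\le\iota\equiv\frac{T\rho^2}{2\sigma^2}$$
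nats about $\beta$. For $t\le T$ prices are functions of $(X,f)$, so $I_t\le\iota$.

Now let $t>T$. As in Step 1 of the proof of Proposition 3.1, the law of $(\beta,X,p,f)$ is unchanged when $\beta$ and the rows of $X$ are rotated together. Given $(X,X\beta,p,f)$, the component of $\beta$ in $\ker X$ is thus uniform on its sphere. Hence $I_t=I(X\beta;p,f\mid X)$.

The prices in the window are functions of $(H_{t-T},X,f)$. By data processing and the chain rule,
$$I_t\le I(X\beta;H_{t-T}\mid X)+\iota\le(1-\gamma)I_{t-T}+\iota .$$
The last step applies Lemma 4 to the posterior given $H_{t-T}$. This is valid because the row space of $X$ is uniformly distributed and independent of $(\beta,H_{t-T})$. Hence $I_t\le\iota/\gamma$ for all $t$.

The uniform law on the sphere satisfies $Ee^{w'\beta}\le e^{\rho^2|w|^2/(2P_1)}$. By the variational formula for relative entropy, the squared norm of the mean of any other law is at most $2\rho^2/P_1$ times its relative entropy. Jensen's inequality then gives
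$$FPE_t\le E\big|E[\beta\mid H_t,\rho,\nu]\big|^2\le\frac{T\,E\rho^4}{P_1\gamma\sigma^2}.$$
Finally, $E\rho^4=\lambda^2P_1(P_1+2)/T^2$. □

## B Auxiliary Results

The first two lemmas are known.

**Lemma 3 (Davidson and Szarek, 2001; Rubio and Mestre, 2011).** *Let $X$ be a $T\times P_1$ standard Gaussian matrix with $P_1/T\to c>1$. The smallest and largest of the $T$ singular values of $X/\sqrt T$ converge to $\sqrt c-1$ and $\sqrt c+1$.*

*Let $\Sigma\succeq0$ and $\Theta$ be nonrandom matrices of bounded norm, let $s>0$, and put $\Psi=\Sigma^{1/2}X'X\Sigma^{1/2}/T$. Then*
$$\tfrac1T\operatorname{tr}\Theta\big[\Psi(\Psi+sI)^{-1}-\Sigma(\Sigma+yI)^{-1}\big]\to0,$$
*where $y>0$ solves $s/y+\frac1T\operatorname{tr}\Sigma(\Sigma+yI)^{-1}=1$.*

**Lemma 4 (Barthe et al., 2011, Proposition 11).** *Let $\mu_0$ be the uniform law on a sphere centered at the origin of $\mathbb R^{P_1}$, with $P_1\ge T+2$. Let $\Pi$ be the projection on a uniformly chosen set of $T$ coordinates. With $\gamma$ as in Theorem 2, every law $\mu$ on the sphere satisfies*
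$$E\,KL(\Pi\mu\,\|\,\Pi\mu_0)\le(1-\gamma)\,KL(\mu\,\|\,\mu_0).$$

This entropy form is stated in Caputo and Salez (2024, Section 1.4). Applying it in a uniformly random orthonormal basis extends it to a uniformly random $T$-dimensional subspace.

The last lemma is the main technical step. Let $\mathcal G=(0,\infty)^J\times[0,\infty)^J\times\mathbb R^J$. The *configuration* $(q,r,\alpha)\in\mathcal G$ of a pair of vectors $(b,\beta)$ with nonzero blocks $b_j$ is defined by
$$\beta_j=\alpha_jb_j+e_j,\qquad b_j'e_j=0,\qquad|b_j|^2=c_jq_j,\qquad|e_j|^2=c_jr_j .$$
Let $S_q$ be the diagonal matrix with entries $q_j/T$ on block $j$.

For $g=(q,r,\alpha)$, define the *Gaussian economy* $\mathbb P_g$ as follows. Draw $b\sim N(0,S_q)$, $e\sim N(0,S_r)$ and standard Gaussian $X,u$ independently. Set $\beta_j=\alpha_jb_j+e_j$ and $D=(X,Xb,X\beta+\sigma_cu)$. Let $\hat\beta_g(D)$ be the posterior mean of $\beta$ in that economy. It is linear in $(p,f)$.

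**Lemma 5 (Gaussian equivalence).** *Let $c>1$. For each $T$, let the law of $(b,\beta)$ be invariant under block-diagonal orthogonal maps, with a nonrandom configuration that converges to $g\in\mathcal G$. Let $\nu\to\sigma_c$ be nonrandom. Let $D=(X,p,f)=(X,Xb,X\beta+\nu u)$, where $X$ and $u$ are standard Gaussian and independent of each other and of $(b,\beta)$. Then:*

*(a) $w(D)'(\beta-\hat\beta_g(D))\to0$ for every sequence of Borel maps with $|w|\le1$.*

*(b) There is an estimator $\check\beta(D)$, not depending on $g$, with $|\check\beta-\hat\beta_g|\to0$.*

*(c) If $\alpha_j=1$ and $q_j+r_j=\lambda_j$ for all $j$, then $|\hat\beta_{g,j}|^2\to c_j\Phi_j(q)$.*

*Parts (a) and (c) also hold for the initial record $D_0$, with $q=0$, $r_j=\lambda_j$ and prices omitted.*

*Proof.* By invariance, $b_j=|b_j|U_j$ and $e_j=|e_j|Z_j$, where the $(U_j,Z_j)$ are independent, uniformly distributed orthonormal pairs. Using fresh standard normal variables $G_j$ and chi variables $\chi_{N_j-1}$, set
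$$\tilde e_j=\sqrt{r_j/T}\,\big(G_jU_j+\chi_{N_j-1}Z_j\big).$$
Then $\tilde e\sim N(0,S_r)$, it is independent of $b$, and $|\tilde e-e|\to0$.

*Part (a), Step 1: Smoothing $b$ without changing prices.* Given $X$, let $W$ be a uniformly random $P_1\times J$ matrix with orthonormal columns in $\ker X$. Let $\xi$ be uniform on $[0,1/T]^J$. Draw both independently of everything else, and put
$$\tilde b=b+W\xi .$$
Then $X\tilde b=p$ exactly, and $|\tilde b-b|\le\sqrt J/T$.

Let $U$ be the $P_1\times J$ matrix whose $j$-th column is $U_j$ placed in block $j$. Unconditionally, $W$ is a uniform frame independent of $U$. So $\sqrt{P_1}\,U'W$ converges in law to a standard Gaussian $J\times J$ matrix. The event $\Omega_1=\{|\det U'W|\ge T^{-J}\}$ therefore has probability tending to one.

Condition on $(X,W,\tilde e)$. The vector $b$ is uniform on a product of spheres $M$, whose normal space at $b$ is spanned by the columns of $U$. The map $(b,\xi)\mapsto b+W\xi$ thus has Jacobian $|\det U'W|$.

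The preimages of a point $v$ correspond to solutions $\xi$ of the $J$ quadratic equations $|(v-W\xi)_j|^2=|b_j|^2$, whose right sides are constants. At a solution, the derivative of this system is $-2\operatorname{diag}(|b_j|)\,U'W$. Preimages in $\Omega_1$ are therefore nonsingular solutions. By Bézout's theorem there are at most $2^J$ of them.

By the area formula, the law of $\tilde b$ restricted to $\Omega_1$ has Lebesgue density at most $2^JT^{2J}/\operatorname{vol}(M)$. It is supported on points with $|v_j|^2=c_jq_j+o(1)$. By Stirling's formula,
$$\frac1{\operatorname{vol}(M)}=\exp\Big(-\sum_j\frac{N_j}2\log\frac{2\pi e\,q_j}{T}+o(T)\Big).$$
The $N(0,S_q)$ density equals the same expression uniformly on that support. So on $\Omega_1$, the law of $(\tilde b,\tilde e,X)$ is at most $e^{o(T)}$ times the law of $(b,e,X)$ under $\mathbb P_g$.

*Step 2: Payoffs.* Put $\tilde\beta_j=\alpha_j\tilde b_j+\tilde e_j$. Then $|\tilde\beta-\beta|\to0$, so $|X(\beta-\tilde\beta)|=o_P(\sqrt T)$. Given all the underlying draws other than $u$, we have $f\sim N(X\beta,\nu^2I)$. The log ratio of this density to that of $N(X\tilde\beta,\sigma_c^2I)$, evaluated at $f$, is
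$$T\log\frac{\sigma_c}{\nu}-\frac{|u|^2}2+\frac{|X(\beta-\tilde\beta)+\nu u|^2}{2\sigma_c^2}=o_P(T).$$
It is thus at most a nonrandom $o(T)$ on an event $\Omega_2$ whose probability tends to one. Combining the two steps, for every Borel set $\mathcal A$,
$$\Pr\big((\tilde b,\tilde e,D)\in\mathcal A,\ \Omega_1\cap\Omega_2\big)\le e^{o(T)}\,\mathbb P_g\big((b,e,D)\in\mathcal A\big).$$

*Step 3: Transfer.* Under $\mathbb P_g$ and given $D$, the vector $\beta-\hat\beta_g$ is centered Gaussian with covariance at most $(L/T)I$, for a constant $L$. Hence for every $\delta>0$,
$$\mathbb P_g\big(|w(D)'(\beta-\hat\beta_g)|>\delta\big)\le2e^{-\delta^2T/(2L)} .$$
This dominates the factor $e^{o(T)}$. Therefore $w(D)'(\tilde\beta-\hat\beta_g)\to0$ in the original economy, and (a) follows. For $D_0$, the vector $\beta$ is already Gaussian, so Steps 2 and 3 apply with $\tilde\beta=\beta$.

*Part (b).* Let each of $(Y,v)$ and $(Y^*,v^*)$ be either $(p,b)$ or $(f,\beta)$. Split block $j$ into a plane containing $b_j$ and $\beta_j$, and its orthogonal complement. On the plane, $X_j'Y/T-v_j\to0$ by the law of large numbers. On the complement, $X_j$ is Gaussian and independent of $(p,f)$. Therefore
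$$\frac{(X_j'Y)'(X_j'Y^*)-N_j\,Y'Y^*}{T^2}-v_j'v_j^*\to0. \tag{10}$$
This yields consistent estimators of $|b_j|^2$, $b_j'\beta_j$ and $|\beta_j|^2$, and hence a consistent $\mathcal G$-valued estimator $\hat g(D)$. Set $\check\beta=\hat\beta_{\hat g}$.

Write $\hat\beta_g=C_gM_g^{-1}\binom pf$. Here $M_g$ is the covariance of $(p,f)$ given $X$ under $\mathbb P_g$, and $C_g$ is the covariance of $\beta$ with $(p,f)$. By Lemma 3, with probability tending to one, $M_g$ and $\sqrt TC_g$ are locally bounded and locally Lipschitz in $g$, in operator norm and uniformly in $T$.

The matrix $M_g^{-1}$ is locally bounded too. Indeed, $XS_qX'$ is bounded below, and the covariance of $f$ given $(X,p)$ is at least $\sigma^2I$. Since $|(p,f)|=O_P(\sqrt T)$, (b) follows.

*Part (c).* Replace $b_j$ by $\sqrt{q_j/T}\,\chi_{N_j}U_j$ with fresh chi variables, $e$ by $\tilde e$, $\beta$ by the sum of these two vectors, and $\nu$ by $\sigma_c$. This produces the Gaussian economy and changes $(p,f)$ by $o_P(\sqrt T)$. By the bounds just proved, it changes $\hat\beta_g$ by $o_P(1)$.

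In the Gaussian economy, $p$ and $f-p$ are independent given $X$. So $\hat\beta_g$ is conditionally centered Gaussian with covariance
$$S_qX'(XS_qX')^{-1}XS_q+S_rX'(XS_rX'+\sigma_c^2I)^{-1}XS_r .$$
This matrix has norm $O(1/T)$, so $|\hat\beta_{g,j}|^2$ differs from its trace on block $j$ by $o_P(1)$.

By Lemma 3 with $\Sigma=TS_r$ and $s=\sigma_c^2$, the block trace of the second term converges to $c_jr_j^2/(r_j+y)$. For the first term, take $\Sigma=TS_q$ and let $s\downarrow0$. The two limits can be exchanged because the nonzero eigenvalues of $\Psi$ are bounded away from zero with probability tending to one. The block trace converges to $c_jq_j^2/(q_j+z)$. The sum of the two limits is $c_j\Phi_j(q)$. For $D_0$ only the second term is present. □
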